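# Robustly Regulable References of Uncertain Linear Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric uncertainty in a time-varying plant can defeat every finite-dimensional linear regulator. This obstruction has been studied with the exosystem fixed. We fix the plant instead and ask which references it can track robustly, that is, what replaces the sinusoids of the time-invariant theory. We treat single-input single-output minimum-phase plants and exosystems with real-analytic coefficients of a common period. For one rank-one uncertainty channel in the zero dynamics, we determine all these references and show that they are dense under relative-degree and nonresonance conditions. For any uncertainty set containing such a channel of uniform relative degree, we prove a dichotomy: nonzero references exist either at only countably many frequencies or at all but countably many. The second case occurs exactly when the inverse plant has a finite linear parameterization whose coefficients are rational functions of one operator. If the channel is an uncertain offset in a nonconstant periodic stiffness, this forces the operators of all channels to commute. For such an oscillator in parallel with a third-order module, commutation is also sufficient, and it requires the stiffness to solve the stationary Korteweg–de Vries equation.

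## 1 Introduction

The internal model principle [1, 2] lets one linear regulator track a sinusoid for a whole family of LTI plants. The reason is that all these plants share their eigenfunctions. Uncertainty changes the amplitude and phase of the required input, but not its shape. Robust designs for periodic plants were obtained in [3, 4] under immersion hypotheses, and in [5] with infinite-dimensional controllers.

Zha and Zhang [6] showed why some hypothesis is needed. A finite-dimensional linear IM exists precisely when the error-zeroing inputs have a *finite linear parameterization*, and one uncertain parameter can destroy this property. They call the effect *dimension explosion* and give sufficient conditions for it. Their subsequent work [7] recovers exact regulation for a larger class by nonlinear adaptation.

These works take the exosystem as given. Dimension explosion, however, depends on both the plant and the reference. Even an LTI plant exhibits it for a periodic signal with infinitely many harmonics [6, Remark 4.6], although it tracks every sinusoid robustly. A failure for one reference therefore leaves a question open: *does an uncertain periodic plant have sinusoids of its own?* We have not found this question in the literature.

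The answer involves commuting differential operators. Their theory goes back to Schur [8] and Burchnall and Chaundy [9], and was linked to periodic solutions of the KdV equation by Novikov [10]. Casper, Horozov, Iliev and Yakimov [11] extended it to fractions of differential operators. Commutation is the hypothesis in that theory. Here we derive it from the existence of regulators.

For real-analytic periodic data and minimum-phase plants with one input and one output, we obtain three results.

1. For a single rank-one channel in the zero dynamics, we characterize the robustly trackable references and give conditions for their density. In the analytic tracking setting, this replaces the sufficient conditions of [6, Lemmas 4.2–4.3] by an exact criterion, for zero dynamics of any order.
2. For arbitrary uncertainty containing one such channel of uniform relative degree, the set of available frequencies is countable or has countable complement. An operator identity characterizes the second case. The regulators need not be periodic or IM-based, and no bound on their order is assumed.
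3. If that channel has no *ladder operator*, the second case forces all channel operators to commute. For affine rank-one uncertainty in the zero dynamics, the converse holds. We prove that an oscillator with nonconstant real periodic stiffness has no ladder operator, which leads to the KdV condition.

*Notations*: The period is $T$, $\omega=2\pi/T$, $\partial=\mathrm d/\mathrm dt$ and $\mathrm j^2=-1$. Analytic means real-analytic in $t$, and countable includes finite. For $|z|=1$, $\mathcal E_z$ is the space of analytic $f:\mathbb R\to\mathbb C$ with $f(t+T)=zf(t)$. The multiplier $z=e^{\mathrm j\kappa T}$ represents the frequency $\kappa$ modulo $\omega$. The algebraic direct sum of the $\mathcal E_z$ is $\mathcal E$.

*Abbreviations*: LTI, linear time-invariant; IM, internal model; KdV, Korteweg–de Vries.

## 2 Problem Formulation

We study the tracking problem for a plant in Byrnes–Isidori form,

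$$
\begin{aligned}
y^{(r)}&=\alpha_{\rm u}(t,\mu)\,{\rm col}(y,\dots,y^{(r-1)})+\alpha_\eta(t,\mu)\eta+b(t,\mu)u,\\
\dot\eta&=A_\eta(t,\mu)\eta+\beta(t,\mu)y,\\
\dot w&=S(t)w,\qquad e=y+Q(t)w .
\end{aligned}\tag{1}
$$

Here $u$ and $y$ are scalar, and $\mu$ ranges over a compact box $\mathcal P\subset\mathbb R^N$. The references are the signals $f=-Qw$.

**Problem 1 (Robust Regulation).** Find bounded continuous $F,G,H$ such that the regulator

$$\dot\xi=F(t)\xi+G(t)e,\qquad u=H(t)\xi,\qquad \xi\in\mathbb R^\nu,\tag{2}$$

has the following properties for every $\mu\in\mathcal P$. The unforced closed loop is uniformly asymptotically stable, and all closed-loop solutions are bounded and satisfy $e(t)\to0$.

**Assumption 1.** The plant coefficients are real, analytic and $T$-periodic in $t$, and smooth in $(t,\mu)$. The gain $b$ has no zeros, and $A_\eta$ is exponentially stable, uniformly in $\mu$.

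**Assumption 2.** $S$ and $Q$ are real, analytic and $T$-periodic, and all solutions of $\dot w=Sw$ are bounded on $\mathbb R$.

Both assumptions hold throughout. The plant is fixed, while the exosystem ranges over all pairs allowed by Assumption 2.

## 3 Regulable References

### 3.1 Reduction to the Inverse Plant

For $f\in\mathcal E$, the input that keeps $y\equiv f$ with bounded states is

$$R_\mu f=b^{-1}\big(f^{(r)}-\alpha_{\rm u}\,{\rm col}(f,\dots,f^{(r-1)})-\alpha_\eta\eta\big),\tag{3}$$

where $\eta$ is the solution of $\dot\eta=A_\eta\eta+\beta f$ that is bounded on $\mathbb R$. Each $\mathcal E_z$ is invariant under $R_\mu$. By Floquet's theorem, the references of an exosystem form a finite-dimensional real subspace $W\subset\mathcal E$.

**Proposition 3.1.** Let $V={\rm span}_{\mathbb R}\{R_\mu f:\mu\in\mathcal P,\ f\in W\}$. Every solution of Problem 1 has $\nu\ge\dim V$. If $\dim V<\infty$, there is a solution with $\nu=r+\dim V$.

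*Proof.* The proof is in Appendix C.1.

This is the periodic criterion of [6, Corollary 4.1], with necessity extended to nonperiodic regulators. It motivates the following definition.

**Definition 3.1.** For $f\in\mathcal E$, put $\delta(f)=\dim{\rm span}_{\mathbb C}\{R_\mu f:\mu\in\mathcal P\}$. The signal $f$ is *regulable* if $\delta(f)<\infty$. The set of *available multipliers* is

$$\Omega=\{z:\ \mathcal E_z\text{ contains a nonzero regulable signal}\}.$$

Problem 1 is solvable exactly when all references are regulable. A signal is regulable exactly when its components in the spaces $\mathcal E_z$ are. If $f\in\mathcal E_z$ is regulable, then ${\rm Re}f$ and ${\rm Im}f$ come from a second-order exosystem, and a regulator of order at most $r+2\delta(f)$ tracks them. For an LTI plant, $\delta(e^{\mathrm j\kappa t})\le1$, so $\Omega$ is the whole unit circle.

### 3.2 References Admitted by One Uncertainty Channel

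A *filter* is a map on $\mathcal E$ of the form

$$Xf=d(\partial)f+c\,\eta,\qquad \dot\eta=A\eta+pf .\tag{4}$$

Here $d(\partial)$ is a differential operator, $A$ is exponentially stable, $\eta$ is the bounded solution, and all coefficients are real, analytic and $T$-periodic. The filter is *strictly proper* if $d=0$. Put $c_0=c$ and $c_{i+1}=\dot c_i+c_iA$. A strictly proper filter has *uniform relative degree* $m$ if $c_ip\equiv0$ for $i<m-1$ and $c_{m-1}p$ has no zeros.

We use the usual algebraic substitute for transfer functions [12]. Let $\mathbb F$ be the fraction field of $\mathcal E_1$, let $\mathcal D=\mathbb F[\partial]$, and let $\mathcal Q$ be the skew field of fractions of $\mathcal D$. The filter (4) has the symbol $d+c(\partial I-A)^{-1}p\in\mathcal Q$, which we also denote by $X$. A filter is called nonzero if its symbol is nonzero.

**Definition 3.2 (Channel).** A *channel* consists of a path $\mu(\sigma)$ in $\mathcal P$, $0\le\sigma\le\bar\sigma$ with $\bar\sigma>0$, and nonzero filters $B,C,K$ such that $K$ is strictly proper, each $1-\sigma K$ is bijective on $\mathcal E$, and

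$$R_{\mu(\sigma)}=R_{\mu(0)}+\sigma\,C(1-\sigma K)^{-1}B .\tag{5}$$

Its *channel operator* is $\Lambda=B^{-1}KB\in\mathcal Q$.

The basic example is a rank-one perturbation $A_\eta=A_{\eta0}(t)+\sigma p(t)q(t)$, with the other coefficients fixed. Let $\mathcal G_\sigma=(\partial I-A_\eta)^{-1}$. The signal $h=q\eta$ in (3) satisfies $h=Bf+\sigma Kh$, so (5) holds with

$$B=q\mathcal G_0\beta,\qquad K=q\mathcal G_0p,\qquad C=-b^{-1}\alpha_\eta\mathcal G_0p .\tag{6}$$

The inverse of $1-\sigma K$ is $1+\sigma q\mathcal G_\sigma p$.

**Theorem 3.1.** Suppose $\mathcal P$ is the path of a single channel.

(i) A signal $f\in\mathcal E$ is regulable if and only if $\pi(K)Bf=0$ for some nonzero polynomial $\pi$.

(ii) Suppose $B$ and $K$ are strictly proper with uniform relative degrees. Let $z$ be such that both are injective on $\mathcal E_z$, which excludes only finitely many $z$. Then every continuous $f$ with $f(t+T)=zf(t)$ is a uniform limit of regulable signals in $\mathcal E_z$.

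*Proof.* The proof is in Appendix C.2.

**Corollary 3.1.** Suppose the zero dynamics are scalar and the only uncertainty is $A_\eta=a(t)+\mu E(t)$, $\mu\in[0,\bar\sigma]$, with $E,\beta,\alpha_\eta\not\equiv0$. Then $f\in\mathcal E$ is regulable if and only if

$$\beta f=E\sum_k c_k\exp\int_0^t(a+\lambda_kE)\,\mathrm ds\tag{7}$$

for finitely many $c_k,\lambda_k\in\mathbb C$ with ${\rm Re}\int_0^T(a+\lambda_kE)\,\mathrm ds=0$. If $E$ has zero mean, only $f=0$ is regulable.

*Proof.* The proof is in Appendix C.3.

**Remark 3.1.** In the setting of (6), the eigenfunctions of $K$ with nonzero eigenvalue are the outputs $q\eta$ of the solutions of $\dot\eta=(A_{\eta0}+\lambda pq)\eta$ with entries in $\mathcal E$. Thus the substitutes for sinusoids are generated by the zero dynamics, at the *complex* parameter values where they have a multiplier on the unit circle. If $E$ and $\beta$ in Corollary 3.1 have no zeros, an arbitrarily small change of any $T$-periodic reference removes dimension explosion. For an LTI plant, this is the Fourier truncation suggested in [6, Remark 5.4].

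## 4 Frequencies Available for Robust Regulation

We now allow any number of parameters. Section 4.1 characterizes when $\Omega$ is large, and Section 4.2 reduces the characterization to commutation. Only one channel is subject to a hypothesis. The remaining uncertainty may enter (1) in any way.

**Assumption 3.** The plant has a channel whose filter $K$ has uniform relative degree. Its channel operator is denoted by $\Lambda$.

### 4.1 Operator Parameterization: The Condition for a Continuum of Frequencies

**Theorem 4.1 (Frequency Dichotomy).** Under Assumptions 1–3, the following are equivalent.

(i) $\Omega$ is uncountable.

(ii) For some $d<\infty$, the signals with $\delta(f)\le d$ span an infinite-dimensional space.

(iii) There are $Y\ne0$ and $X_1,\dots,X_J$ in $\mathcal Q$ and, for each $\mu\in\mathcal P$, rational functions $\theta_k(\mu,\cdot)$ with complex coefficients such that

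$$R_\mu Y=\sum_{k=1}^JX_k\,\theta_k(\mu,\Lambda).\tag{8}$$

(iv) There is $d<\infty$ such that, for all but countably many $z$, the space $\mathcal E_z$ contains a nonzero $f$ with $\delta(f)\le d$.

*Proof.* The proof is in Appendix C.4.

**Remark 4.1.** The parameterization in [6] has scalar coefficients and concerns one exosystem. Condition (8) has commuting operator coefficients and concerns the plant alone. For a single channel it holds automatically, by (5). When it fails, all regulators of a given order, taken together, can track only a finite-dimensional space of references.

### 4.2 Commutation: The Constraint on Several Channels

Modulation shifts the eigenvalues of $\partial$. Indeed, $Z=e^{\mathrm j\omega t}$ satisfies $\partial Z-Z\partial=\mathrm j\omega Z$. Such relations, which are akin to the ad-conditions of [13], allow (8) to hold for channels that do not commute.

**Definition 4.1.** A *ladder operator* for $\Lambda$ is an element $Z\in\mathcal Q$ with $Z\Lambda\ne\Lambda Z$ such that

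$$\sum_{i,k}c_{ik}\Lambda^iZ\Lambda^k=0\tag{9}$$

for finitely many constants $c_{ik}$, not all zero.

**Theorem 4.2 (Commutation).** Under Assumptions 1–3, suppose $\Lambda$ has no ladder operator.

(i) If $\Omega$ is uncountable, all channel operators of the plant commute with one another.

(ii) Suppose the only uncertainty is

$$A_\eta(t,\mu)=A_{\eta0}(t)+\sum_{i=1}^N\mu_i\,p_i(t)q_i(t).\tag{10}$$

Then $\Omega$ is uncountable if and only if $\Lambda$ commutes with the operator of every channel (6) parallel to a coordinate axis.

*Proof.* The proof is in Appendix C.5.

The hypothesis holds for an uncertain offset in the stiffness of a parametrically excited oscillator.

**Proposition 4.1.** Suppose a channel has $K=-(\partial^2+2\gamma\partial+k(t))^{-1}$, where $\gamma$ is a real constant and $k$ is real, analytic, $T$-periodic and not constant. Then its channel operator has no ladder operator.

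*Proof.* The proof is in Appendix C.6.

**Corollary 4.1.** Let $L_1=\partial^2+2\gamma\partial+k(t)$ be as in Proposition 4.1, and let $L_2$ be a monic differential operator of positive order. Suppose the plant

$$\dot y=u+\eta_1+\eta_2,\qquad (L_1+\mu_1)\eta_1=y,\qquad (L_2+\mu_2)\eta_2=y\tag{11}$$

satisfies Assumption 1 for $\mu\in[0,\bar\sigma]^2$, where $\bar\sigma>0$.

(i) If $L_1L_2\ne L_2L_1$, then $\Omega$ is countable.

(ii) If $L_1L_2=L_2L_1$, then every $\mathcal E_z$ contains a nonzero $f$ with $\delta(f)\le2$.

*Proof.* The proof is in Appendix C.7.

## 5 Illustrative Examples

**Example 1 (Cnoidal stiffness).** Let $L_2$ in (11) have order three. Put $D=\partial+\gamma$ and $v=k-\gamma^2$, so that $L_1=D^2+v$. Comparing coefficients in $L_1L_2=L_2L_1$ gives the classical conditions

$$L_2=D^3+\big(\tfrac32v+c_1\big)D+\tfrac34\dot v+c_2L_1+c_0,\qquad \dddot v+6v\dot v+4c_1\dot v=0,\tag{12}$$

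with constants $c_0,c_1,c_2$. The second equation is the stationary KdV equation.

A Mathieu stiffness $k=k_0+k_1\cos t$ with $k_1\neq0$ violates it, because $v\dot v$ contains a second harmonic. Then $\Omega$ is countable for every third-order $L_2$.

The cnoidal wave $v=2m\,{\rm cn}^2(t\,|\,m)$, $0<m<1$, solves it with $c_1=1-2m$. With $v$ fixed and $L_2$ given by (12), both modules are stable for large $\gamma$. At every frequency there is then a nonzero reference that a regulator of order at most five tracks robustly. For $c_0=c_2=0$, the classical Lamé relation reads

$$L_2^2=(L_1-m)(L_1-2m+1)(L_1-m+1).$$

This curve has genus one, so $L_1$ and $L_2$ are not rational functions of a common operator. Hence no change of time variable and common conjugation makes both time-invariant.

**Example 2 (Ladder operators matter).** In (11), replace the modules by

$$\dot\eta_1=-(1+\mu_1)\eta_1+y,\qquad \dot\eta_2=-(1+\mu_2)\eta_2+y\cos t .$$

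Then $\delta(e^{\mathrm j\kappa t})\le3$ for all $\kappa$. However, the channel operators $-(\partial+1)^{-1}$ and $-(\partial+1-\tan t)^{-1}$ do not commute. Thus Theorem 4.2 needs its hypothesis on $\Lambda$.

**Example 3 (Two clocks).** Define $\tau(t)$ by

$$\tau(0)=0,\qquad \dot\tau=\frac{4-2\cos t}{\sqrt{(3-\cos t)(5-\cos t)}},$$

so that $\cos\tau=\cos t+\frac14\sin^2t$. Replace the second module of Example 2 by $\dot\eta_2=\dot\tau\,(-(1+\mu_2)\eta_2+y)$. One module is LTI in $t$ and the other is LTI in $\tau$. Each power of $\cos\tau$ is a trigonometric polynomial in both variables, so it is regulable.

Nevertheless $\Omega$ is countable. Otherwise, relation (C.2) below would hold for the two channel operators, which have order $-1$ and leading coefficients $-1$ and $-\dot\tau$. Its terms of highest order would give a nontrivial polynomial equation for the nonconstant function $\dot\tau$. Thus the bound $d$ in Theorem 4.1(ii) cannot be dropped.

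## 6 Conclusion and Future Work

Under Assumptions 1–3, an uncertain periodic plant has regulable references either at only countably many frequencies or at all but countably many, and (8) decides which. One channel of uniform relative degree always gives the second case. With several channels and no ladder operator, the second case requires commutation, which is possible for plants that are not time-invariant in any clock.

The results do not cover families without a channel, which can occur when every parameter enters with higher rank. They also do not describe $\Omega$ when it is countable, or the channels of order above two that have ladder operators. These questions, and the multivariable case, remain open.

## Appendix A. Fractions of Differential Operators

Every nonzero $X\in\mathcal Q$ has a formal expansion $x\partial^k+(\text{lower powers})$ with $0\ne x\in\mathbb F$, and we write ${\rm ord}X=k$. Orders add under multiplication. Channel operators have negative order and are therefore transcendental over $\mathbb C$.

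**Lemma A.1.** For each filter $X$ there is $0\ne D\in\mathcal D$ such that $DX\in\mathcal D$ and $D(Xf)=(DX)f$ for all $f\in\mathcal E$. A nonzero filter, or a nonzero element of $\mathcal D$, has finite-dimensional kernel on $\mathcal E$. In particular, it is injective on all but finitely many $\mathcal E_z$.

*Proof.* In (4), choose $D\ne0$ so that the row $\ell=Dc(\partial I-A)^{-1}$ has entries in $\mathcal D$. Then $D(c\eta)=\ell(\partial I-A)\eta=\ell(pf)$, which proves the first claim. The meromorphic solutions of a linear differential equation of order $k$ form a space of dimension at most $k$. The other claims follow. ∎

We use the standard ultrapower construction to treat a sequence of signals as one object. Fix a nonprincipal ultrafilter on $\mathbb N$, and identify sequences that agree for *almost all* $n$, meaning on a member of the ultrafilter. Complex sequences then form an algebraically closed field $\Bbbk\supset\mathbb C$. Sequences of meromorphic functions on $\mathbb R$ form a module $\mathcal N$ with commuting actions of $\mathcal D$ and $\Bbbk$.

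Let $\mathcal M=\mathcal Q\otimes_{\mathcal D}\mathcal N$, and let $[g_n]$ be the image of a sequence in $\mathcal M$. Localization kills exactly the torsion elements. Together with Lemma A.1, this gives two rules.

- **(M1)** $[g_n]=0$ if and only if one nonzero $D\in\mathcal D$ annihilates $g_n$ for almost all $n$. In particular, a linearly independent sequence has nonzero image.
- **(M2)** $[Xf_n]=X[f_n]$ for every filter $X$ and all $f_n\in\mathcal E$.

Applying (5) to a linearly independent sequence shows that it also holds in $\mathcal Q$, where it reads

$$R_{\mu(\sigma)}-R_{\mu(0)}=\sigma\,CB\,(1-\sigma\Lambda)^{-1}.\tag{A.1}$$

We also use the fact that, for distinct nonzero $\sigma_1,\dots,\sigma_k$, the polynomials

$$\pi_i(x)=\prod_{l\ne i}(1-\sigma_lx)\tag{A.2}$$

are linearly independent over every field containing $\mathbb C$.

In the next lemma, commutativity is Schur's argument [8], and the dimension count adapts [11, Section 3].

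**Lemma A.2.** If ${\rm ord}\,\Lambda<0$, the centralizer $\mathcal L$ of $\Lambda$ in $\mathcal Q$ is a commutative field of finite degree over $\mathbb C(\Lambda)$.

*Proof.* Let $\Lambda=a\partial^{-m}+\cdots$ and $X=x\partial^k+\cdots\in\mathcal L$. The leading term of the commutator gives $kx\dot a+ma\dot x=0$. Thus $k$ determines $x$ up to a constant factor. Consequently, a complex subspace of $\mathcal L$ whose nonzero elements have at most $n$ different orders has dimension at most $n$.

The centralizer is a skew field. Choose $X_0\in\mathcal L$ whose order generates its group of orders. By subtracting leading terms repeatedly, we can write any element of $\mathcal L$ as a Laurent polynomial in $X_0$ plus a remainder of arbitrarily negative order. Commutators in $\mathcal L$ therefore have arbitrarily negative order, so they vanish.

Write $X=D^{-1}D_1\in\mathcal L$ with ${\rm ord}D=n_X$. For any $P\in\mathcal D$, the classes of $P,\partial P,\dots,\partial^{n_X}P$ in $\mathcal D/\mathcal DD$ are dependent over $\mathbb F$. Hence $D'PX\in\mathcal D$ for some nonzero $D'\in\mathcal D$ of order at most $n_X$. By induction, $1,X,\dots,X^I$ have a common left denominator of order at most $n_XI$. Symmetrically, $1,\Lambda,\dots,\Lambda^J$ have a common right denominator of order at most $n_\Lambda J$, with $n_\Lambda$ depending only on $\Lambda$.

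A nonzero combination of the $X^i\Lambda^k$, with $i\le I$ and $k\le J$, therefore has order between $-n_XI-n_\Lambda J$ and $I|{\rm ord}X|$. For $I=n_\Lambda$ and large $J$, there are more monomials than possible orders. So every $X\in\mathcal L$ has degree at most $n_\Lambda$ over $\mathbb C(\Lambda)$. The primitive element theorem finishes the proof. ∎

**Lemma A.3 (From Signals to Operators).** Let ${\rm ord}\,\Lambda<0$, $\mathcal T\subset\mathcal Q$ and $0\ne f\in\mathcal M$. Suppose that $\mathcal Tf$ and $\{\Lambda^if\}_{i\ge0}$ span finite-dimensional $\Bbbk$-spaces. Then, for some nonzero $Y\in\mathcal Q$, the set $\mathcal TY$ spans a finite-dimensional right $\mathbb C(\Lambda)$-space.

*Proof.* The $\mathcal Q\otimes_{\mathbb C}\Bbbk$-module generated by $f$ has a simple quotient $\mathcal S$. The image of $f$, still denoted by $f$, is nonzero and satisfies the same hypotheses.

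Nonzero polynomials in $\Lambda$ act injectively. The finite-dimensional span of the $\Lambda^if$ is therefore invariant under $\mathbb C(\Lambda)$. By Lemma A.2, the $\Bbbk$-span of $\mathcal Lf$ is finite-dimensional and contains a common eigenvector $\psi\ne0$ of $\mathcal L$. Write $X\psi=\chi(X)\psi$, where $\chi:\mathcal L\to\Bbbk$ is a field embedding.

We claim that the module homomorphism

$$\mathcal Q\otimes_{\mathcal L}\Bbbk\to\mathcal S,\qquad X\otimes c\mapsto cX\psi,$$

is bijective. It is onto because $\mathcal S$ is simple. If it is not injective, take a shortest relation $\sum_lc_lX_l\psi=0$ with all $X_l\ne0$ and with the $c_l$ independent over $\chi(\mathcal L)$. After multiplying on the left, we may assume $X_1=1$. Applying $\Lambda-\chi(\Lambda)$ gives the shorter relation $\sum_lc_l(\Lambda X_l-X_l\Lambda)\psi=0$. Hence all $X_l$ lie in $\mathcal L$. Then $\sum_lc_l\chi(X_l)=0$, a contradiction.

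We may thus write $f=\sum_{l=1}^kY_l\otimes c_l$, with the $Y_l$ independent over $\mathcal L$ on the right. After scaling $f$, we have $c_1=1$. Let $d$ be the dimension of the span of $\mathcal Tf$. In a right $\mathcal L$-basis of $\mathcal Q$, the coordinates of the vectors

$$\sum_lXY_l\otimes c_l,\qquad X\in\mathcal T,\tag{A.3}$$

are linear forms in $(c_l)$ over $\mathcal L$. The condition that these vectors have rank at most $d$, together with $c_1=1$, is a system of polynomial equations over $\mathcal L$. It has a solution in $\Bbbk$. By the Nullstellensatz, it has a solution $(c_l')$ in a finite extension $\mathcal L'$ of $\mathcal L$.

Choose an $\mathcal L$-linear map $\varpi:\mathcal L'\to\mathcal L$ with $\varpi(1)=1$, and put $Y=\sum_lY_l\varpi(c'_l)\ne0$. With $c=c'$, the vectors (A.3) lie in an $\mathcal L$-space of dimension at most $d[\mathcal L':\mathcal L]$. The map ${\rm id}\otimes\varpi$ sends them to $\mathcal TY$. Since $[\mathcal L:\mathbb C(\Lambda)]<\infty$, the lemma follows. ∎

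## Appendix B. Periodic Filters and Differential Equations

Let $H^k_z$ be the Sobolev space of functions with multiplier $z$. We use Keldysh's theorem [14, Theorem V.8.1] in the following form. If $M_0$ is self-adjoint and Hilbert–Schmidt, $M_1$ is compact, and $M_0(I+M_1)$ is injective, then the root vectors of $M_0(I+M_1)$ span a dense subspace.

**Lemma B.1.** Let $X$ be a filter of uniform relative degree $m$ that is injective on $\mathcal E_z$. Then:

(i) $X:H^k_z\to H_z^{k+m}$ is an isomorphism for every $k\ge0$, and $X\mathcal E_z=\mathcal E_z$.

(ii) $X$ has infinitely many eigenvalues on $\mathcal E_z$, and its root vectors in $\mathcal E_z$ span a dense subspace of every $H^k_z$.

*Proof.* Put $a=c_{m-1}p$. Then $\partial^iXf=c_i\eta$ for $i<m$, and $\partial^mXf=c_m\eta+af$. The map $f\mapsto\eta$ is compact on $H_z^k$.

The operator $D=-\mathrm j|a|^{-1/m}\partial+\gamma$ is self-adjoint on $H^0_z$ with weight $|a|^{1/m}$. For a suitable real $\gamma$, it has a Hilbert–Schmidt inverse. The formulas above give

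$$X=\pm(-\mathrm j)^mD^{-m}(I+M_1),$$

with $M_1$ compact on each $H^k_z$. Thus $X:H^k_z\to H^{k+m}_z$ is Fredholm of index zero.

If $Xf=g\in\mathcal E_z$, then $f=(g^{(m)}-c_m\eta)/a$. Substituting this in (4) gives a linear equation for $\eta$ with analytic data, so $f\in\mathcal E_z$. Taking $g=0$ shows that $X$ is injective on $H^0_z$, and (i) follows.

Similarly, if $(X-s)f=g\in\mathcal E_z$ with $s\neq0$, then $f=(c\eta-g)/s$ is analytic. So all root vectors lie in $\mathcal E_z$. By Keldysh's theorem, their span is dense in $H_z^0$. Since $X$ is compact and injective, there are infinitely many eigenvalues. The span is invariant under $X$, so (i) makes it dense in each $H_z^{lm}$, and hence in each $H^k_z$. ∎

The next lemma is a case of the index formula of [15].

**Lemma B.2.** If $0\ne D\in\mathcal D$ has analytic coefficients, the codimension of $D\mathcal E_z$ in $\mathcal E_z$ is bounded independently of $z$.

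*Proof.* Let $D=a\partial^k+\cdots$, where $a$ has $k'$ zeros per period, counted with multiplicity. Take any $k+k'+1$ elements of $\mathcal E_z$. Choose a closed strip about $\mathbb R$ on which these elements and the coefficients are holomorphic and $a$ has only real zeros. Let $\mathcal H^l$ consist of the functions with multiplier $z$ that are holomorphic inside the strip and have boundary values of Sobolev class $H^l$.

By Fourier series, $(\partial+1)^k:\mathcal H^k\to\mathcal H^0$ is an isomorphism. Multiplication by $a$ has index $-k'$ on $\mathcal H^0$, and $D-a(\partial+1)^k:\mathcal H^k\to\mathcal H^0$ is compact. So $D$ has index $-k'$, and its kernel has dimension at most $k$. A nontrivial combination of the chosen elements therefore lies in $D\mathcal H^k\subset D\mathcal E_z$. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Proposition 3.1

*Necessity.* By Assumption 2, the monodromy matrix of $S$ generates a relatively compact group. Hence there are multiples $t_k\to\infty$ of $T$ such that $f(\cdot+t_k)\to f$ locally uniformly for all $f\in W$. Let $\Phi_F$ be the transition matrix of $F$. After passing to a subsequence, the rows $h_k(t)=H(t+t_k)\Phi_F(t+t_k,t_k)$ converge weakly in $L^2_{\rm loc}(\mathbb R)$ to a row $h$.

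Fix $\mu$, a reference $f$ and a closed-loop solution. Along a further subsequence, $\xi(t_k)\to\xi_\infty$ and the shifted plant states converge locally uniformly. Since $e\to0$, we have $u(t+t_k)=h_k(t)\xi(t_k)+o(1)$ on compact intervals. The limit is a plant trajectory that is bounded on $\mathbb R$, with input $h\xi_\infty$ and output $f$. Thus $R_\mu f=h\xi_\infty$ almost everywhere. The row $h$ does not depend on $\mu$ or $f$, so $\dim V\le\nu$.

*Sufficiency.* The space $V\subset\mathcal E$ is invariant under the shift by $T$. It therefore has a basis row $\Gamma(t)e^{\Xi t}$, with $\Xi$ constant and skew-symmetric and $\Gamma$ analytic and $2T$-periodic. By analyticity, the observability Gramian of $\{\Xi,\Gamma\}$ on $[t,t+1]$ is positive definite. It is periodic in $t$, so the pair is uniformly completely observable.

By [6, Propositions B.1–B.2 and Corollary 4.1], a marginally stable, uniformly completely observable pair of order $d$ whose outputs include all error-zeroing inputs can be embedded in a regulator of order $r+d$ solving Problem 1. ∎

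### C.2 Proof of Theorem 3.1

(i) Put $h_\sigma=(1-\sigma K)^{-1}Bf$. Since $\ker C$ is finite-dimensional, (5) shows that $f$ is regulable exactly when $\{h_\sigma\}_{\sigma>0}$ has finite-dimensional span.

In that case there is a nontrivial relation $\sum_ic_ih_{\sigma_i}=0$. Applying $\prod_i(1-\sigma_iK)$ gives $\sum_ic_i\pi_i(K)Bf=0$, and this polynomial is nonzero by (A.2).

Conversely, if $\pi(K)Bf=0$, the signals $K^iBf$ span a finite-dimensional $K$-invariant space. Each $1-\sigma K$ is injective, and hence bijective, on this space. So the space contains every $h_\sigma$.

(ii) Lemma A.1 shows that only finitely many $z$ are excluded. Let $\mathcal R$ be the span of the root vectors of $K$ in $\mathcal E_z$. By Lemma B.1, applied to $K$ and to $B$, the space $B^{-1}\mathcal R$ lies in $\mathcal E_z$ and is dense in $H^1_z$. Its elements are regulable by (i). Finally, $H^1_z$ embeds continuously and densely in the continuous functions with multiplier $z$. ∎

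### C.3 Proof of Corollary 3.1

Here $K=(\partial-a)^{-1}E$ is injective and $B=(\partial-a)^{-1}\beta$. The equation $h=\lambda Kh$ means $\dot h=(a+\lambda E)h$ with $h\in\mathcal E$. Its solutions are the multiples of the exponentials in (7). If $E$ has zero mean there are none, because $a$ has negative mean.

Otherwise, suppose $(1-\lambda K)h_1=h$ for such an eigenfunction $h$. Then $g=h_1-h$ solves $\dot g=(a+\lambda E)g+\lambda Eh$. So $g=h\,(c+\lambda\int_0^tE\,\mathrm ds)$, which is unbounded. Hence there are no Jordan chains.

By Theorem 3.1(i), $f$ is regulable exactly when $Bf$ is a finite sum of eigenfunctions. Applying $\partial-a$ gives (7). ∎

### C.4 Proof of Theorem 4.1

The implication (iv)⇒(i) is immediate. If (i) holds, one value of $\delta$ is attained by nonzero signals in infinitely many spaces $\mathcal E_z$. This gives (ii).

*(ii)⇒(iii).* This step applies to any channel, whether or not it has uniform relative degree. Take linearly independent $f_n$ with $\delta(f_n)\le d$. Then $f=[f_n]\ne0$ by (M1).

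For any $\mu_0,\dots,\mu_d$ and each $n$, there is a nontrivial relation among the signals $R_{\mu_i}f_n$. One of its $d+1$ coefficients is nonzero for almost all $n$. By (M2), the vectors $R_{\mu_i}f$ are dependent over $\Bbbk$. Hence $\{R_\mu f\}$ spans a $\Bbbk$-space of dimension at most $d$.

By (A.1), the vectors $(1-\sigma\Lambda)^{-1}f$, $\sigma>0$, also have finite-dimensional span. Take a relation among them and clear denominators. By (A.2), a nonzero polynomial in $\Lambda$ over $\Bbbk$ annihilates $f$. Lemma A.3, with $\mathcal T=\{R_\mu\}$, now gives (8).

*(iii)⇒(iv).* Write $YB^{-1}=Y_1Y_2^{-1}$ with $Y_1,Y_2\in\mathcal D$. Multiply both on the right by a high power of a nonzero element of $\mathcal E_1$ vanishing at all poles of their coefficients. The coefficients are then analytic. Let $n_0$ be the bound of Lemma B.2 for $Y_2$.

Discard the finitely many $z$ for which $K$ or $Y_1$ is not injective on $\mathcal E_z$. For every other $z$, Lemmas B.1 and B.2 give $g_z,\psi_{z,l}\in\mathcal E_z$ and $s_{z,l}\in\mathbb C$ such that

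$$Y_2g_z=\sum_{l=0}^{n_0}\psi_{z,l}\ne0,\qquad K\psi_{z,l}=s_{z,l}\psi_{z,l}.\tag{C.1}$$

Some of the $\psi_{z,l}$ may be zero. Put $f_z=Y_1g_z\ne0$ and $d=J(n_0+1)$.

Suppose $\delta(f_z)>d$ for uncountably many $z$. Since $R_\mu f_z$ is continuous in $\mu$, each such inequality is witnessed by $d+1$ points of a fixed countable dense subset of $\mathcal P$. Hence there are fixed $\mu_0,\dots,\mu_d$ and distinct $z_1,z_2,\dots$ such that the signals $R_{\mu_i}f_{z_n}$ are independent for every $n$.

Put $f=[f_{z_n}]$ and $\psi_l=[\psi_{z_n,l}]$. By (C.1), $f=YB^{-1}\sum_l\psi_l$, and each space $\Bbbk\psi_l$ is invariant under $K$, hence under $\mathbb C(K)$. Then (8) gives

$$R_\mu f=\sum_{k,l}X_kB^{-1}\theta_k(\mu,K)\psi_l\in\sum_{k,l}\Bbbk\,X_kB^{-1}\psi_l .$$

This space has dimension at most $d$, so the vectors $R_{\mu_i}f$ are dependent over $\Bbbk$. By (M1), one nonzero $D\in\mathcal D$ annihilates a nontrivial combination of the $R_{\mu_i}f_{z_n}$ for infinitely many $n$. These combinations are nonzero elements of distinct spaces $\mathcal E_{z_n}$, which contradicts Lemma A.1. ∎

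### C.5 Proof of Theorem 4.2

(i) Fix $Y$ as in (8), and let $\Lambda'$ be any channel operator. By (8) and (A.1), the elements $(1-\sigma\Lambda')^{-1}Y$, $\sigma>0$, are dependent over $\mathbb C(\Lambda)$ on the right. Clearing denominators on both sides and using (A.2), we obtain

$$\sum_{i,k}c_{ik}\Lambda'^{\,i}Y\Lambda^k=0,\tag{C.2}$$

with constants not all zero. Hence the right $\mathbb C(\Lambda)$-span $U$ of $\{\Lambda'^{\,i}Y\}_{i\ge0}$ is finite-dimensional. It is invariant under left multiplication by $\Lambda'$, and therefore by $\mathbb C(\Lambda')$.

The step (ii)⇒(iii) of Appendix C.4 applies to $\Lambda'$ as well. Exchanging the roles of the two channels gives $Y'\ne0$ such that $\{\Lambda^iY'\}_{i\ge0}$ lies in a finite sum $\sum_lY'_l\,\mathbb C(\Lambda')$.

For $X\in U$, all the elements $\Lambda^iY'X$ then lie in $\sum_lY_l'U$, a finite-dimensional right $\mathbb C(\Lambda)$-space. So $Y'X$ satisfies a relation (9). As $\Lambda$ has no ladder operator, $Y'X$ belongs to its centralizer $\mathcal L$. Taking $X=Y$ and $X=\Lambda'Y$ gives

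$$Y^{-1}\Lambda'Y=(Y'Y)^{-1}(Y'\Lambda'Y)\in\mathcal L .$$

Since $Y$ does not depend on $\Lambda'$, all channel operators lie in $Y\mathcal LY^{-1}$. This field is commutative by Lemma A.2.

(ii) Necessity follows from (i). For sufficiency, consider a coordinate segment joining two opposite faces of $\mathcal P$, with filters (6). If $B$ or $C$ is zero, the symbol $R_{\mu(\sigma)}$ is constant. Otherwise $\Lambda'=B^{-1}KB$ lies in $\mathcal L$, either by hypothesis or because it is zero. Then (A.1) gives

$$R_{\mu(\sigma)}-R_{\mu(0)}=\big(R_{\mu(\bar\sigma)}-R_{\mu(0)}\big)\,\frac{\sigma}{\bar\sigma}\,(1-\bar\sigma\Lambda')(1-\sigma\Lambda')^{-1}.$$

In both cases $R_{\mu(\sigma)}$ lies in the right $\mathcal L$-span of its two endpoint values. By induction on the coordinates, every $R_\mu$ lies in the right $\mathcal L$-span of the values at the vertices of $\mathcal P$. Lemma A.2 gives (8) with $Y=1$, and Theorem 4.1 applies. ∎

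### C.6 Proof of Proposition 4.1

The existence of a ladder operator is unchanged by conjugation, inversion and affine transformations of $\Lambda$. It is also unchanged by the automorphism $\partial\mapsto\partial-\gamma$ of $\mathcal Q$. It therefore suffices to treat $\mathsf H=-\partial^2+v$, where $v$ is real, analytic, $T$-periodic and nonconstant, and the spectrum of $\mathsf H$ begins at $0$.

Let $\Delta(\lambda)$ be half the trace of the monodromy matrix of $\mathsf H\psi=\lambda\psi$. The Marchenko–Ostrovskii theorem [16] provides heights $h_n=h_{-n}\ge0$, with $h_0=0$ and $h_n\to0$, and a conformal map $\varphi$ from the comb

$$\{{\rm Im}\,\kappa>0\}\setminus\bigcup_{n\in\mathbb Z}\big[\tfrac{n\omega}2,\ \tfrac{n\omega}2+\mathrm jh_n\big]$$

onto the upper half-plane. It satisfies $\varphi(-\bar\kappa)=-\overline{\varphi(\kappa)}$ and $\Delta(\varphi(\kappa)^2)=\cos\kappa T$, and it has a finite real limit at the tip of each slit. For $n\geq1$, the height $h_n$ vanishes exactly when the $n$th spectral gap is closed. By Borg's theorem [17], all gaps are closed only when $v$ is constant. Thus $h=\max_nh_n>0$.

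The function $\lambda(\kappa)=\varphi(\kappa)^2$ is injective. For ${\rm Im}\,\kappa>h$, the roots of $\Delta(\lambda)=\cos\kappa T$ are the numbers $\lambda(\kappa+n\omega)$, $n\in\mathbb Z$. They are simple, since $\Delta'\lambda'=-T\sin\kappa T\ne0$. Hence they are the eigenvalues of $\mathsf H$ with multiplier $e^{\mathrm j\kappa T}$, and each is algebraically simple. Let $\psi_\kappa$ be an eigenfunction for $\lambda(\kappa)$.

*Step 1. If $P(x,y)$ is a nonzero polynomial and $n\ne0$, then $P(\lambda(\kappa+n\omega),\lambda(\kappa))\not\equiv0$ on ${\rm Im}\,\kappa>h$.*

Replace $P$ by $P(x,y)P(y,x)$, and let $\mathcal I$ be the set of $n$ for which this function vanishes identically. Then $\mathcal I=-\mathcal I$, and $\mathcal I$ is finite because $\lambda$ is injective. Suppose its largest element $M$ is positive.

Let $n_*>0$ be the largest index with $h_{n_*}=h$, and put $\kappa_*=n_*\omega/2+\mathrm jh$. The points $\kappa_*$ and $\kappa_*-n_*\omega$ are the tips of the slits $n_*$ and $-n_*$. By the symmetry of $\varphi$, the two distinct roots $\lambda(\kappa)$ and $\lambda(\kappa-n_*\omega)$ have a common limit $\lambda_*$ as $\kappa\to\kappa_*$.

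Since $\sin\kappa_*T\ne0$, the roots of $\Delta(\lambda)=\cos\kappa T$ near $\lambda_*$ form a single Puiseux cycle about $\kappa_*$. Some loop in a small punctured disc about $\kappa_*$ therefore continues $\lambda(\kappa)$ into $\lambda(\kappa-n_*\omega)$. On the other hand, $\lambda(\kappa+M\omega)$ is holomorphic in the whole disc, because $h_{n_*+2M}<h$. Continuing the identity for $M$ along this loop gives

$$P\big(\lambda(\kappa+M\omega),\lambda(\kappa-n_*\omega)\big)\equiv0 .$$

Thus $M+n_*\in\mathcal I$, a contradiction.

*Step 2. If $\sum c_{ik}\mathsf H^iZ\mathsf H^k=0$ and $P=\sum c_{ik}x^iy^k\ne0$, then $Z$ commutes with $\mathsf H$.*

Write $Z=D^{-1}D_1$ with $D,D_1\in\mathcal D$. Choose $0\ne D_2\in\mathcal D$ such that $P_i=D_2\mathsf H^iD^{-1}\in\mathcal D$ for $0\le i\le\max\{1,\deg_xP\}$. Take a thin strip about $\mathbb R$ in which $v$ is holomorphic and the coefficients of all these operators are meromorphic. In it, choose a horizontal line that avoids the poles of these coefficients and the zeros of the leading coefficient of $D$.

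Consider ${\rm Im}\,\kappa>h$. Outside a countable set of $\kappa$, the following hold:

- $D$ and $D_2$ are injective on the analytic functions on this line with multiplier $e^{\mathrm j\kappa T}$.
- $P(\lambda(\kappa+n\omega),\lambda(\kappa))\ne0$ for all $n\ne0$, by Step 1.

Fix such a $\kappa$. Since $D$ is nonsingular on the line, the equation $Dg=D_1\psi_\kappa$ has a solution there with multiplier $e^{\mathrm j\kappa T}$. It satisfies

$$D_2P(\mathsf H,\lambda(\kappa))g=\sum_{i,k}c_{ik}P_iD_1\mathsf H^k\psi_\kappa=0,$$

so $P(\mathsf H,\lambda(\kappa))g=0$. The polynomial $P(\cdot,\lambda(\kappa))$ is nonzero. Hence $g$ extends holomorphically to the strip and is a finite sum of root functions of $\mathsf H$ with this multiplier. The second condition and algebraic simplicity give $g\in\mathbb C\psi_\kappa$. Therefore

$$(P_1D_1-P_0D_1\mathsf H)\psi_\kappa=D_2(\mathsf H-\lambda(\kappa))g=0 .$$

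The differential operator on the left equals $D_2(\mathsf HZ-Z\mathsf H)$. It annihilates infinitely many independent functions, so it is zero. ∎

### C.7 Proof of Corollary 4.1

In companion coordinates, (11) has the form (10), and

$$R_\mu=\partial-(L_1+\mu_1)^{-1}-(L_2+\mu_2)^{-1}.$$

The channel in direction $i$ starting at $\mu$ has $K=\Lambda=-(L_i+\mu_i)^{-1}$. The first direction satisfies Assumption 3 and Proposition 4.1. Thus (i) follows from Theorem 4.2.

For (ii), the filter $L_1^{-1}$ is injective on every $\mathcal E_z$. By Lemma B.1, $L_1$ has a nonzero eigenspace there. This eigenspace is finite-dimensional and invariant under $L_2$, so it contains a common eigenfunction $f$. Then $R_\mu f\in{\rm span}\{\dot f,f\}$ for all $\mu$. ∎

## References

[1] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12:457–465, 1976.

[2] E. J. Davison. The robust control of a servomechanism problem for linear time-invariant multivariable systems. *IEEE Trans. Automat. Control*, 21:25–34, 1976.

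[3] Z. Zhang and A. Serrani. The linear periodic output regulation problem. *Systems Control Lett.*, 55:518–529, 2006.

[4] Z. Zhang and A. Serrani. Adaptive robust output regulation of uncertain linear periodic systems. *IEEE Trans. Automat. Control*, 54:266–278, 2009.

[5] L. Paunonen. Robust output regulation for continuous-time periodic systems. *IEEE Trans. Automat. Control*, 62:4363–4375, 2017.

[6] J. Zha and Z. Zhang. Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464, 2026.

[7] J. Zha and Z. Zhang. Adaptive robust output regulation of uncertain linear time-varying systems. arXiv:2611.15500, 2026.

[8] I. Schur. Über vertauschbare lineare Differentialausdrücke. *Sitzungsber. Berliner Math. Ges.*, 4:2–8, 1905.

[9] J. L. Burchnall and T. W. Chaundy. Commutative ordinary differential operators. *Proc. London Math. Soc.* (2), 21:420–440, 1923.

[10] S. P. Novikov. The periodic problem for the Korteweg–de Vries equation. *Funct. Anal. Appl.*, 8:236–246, 1974.

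[11] W. R. Casper, E. Horozov, P. Iliev and M. Yakimov. A Sato–Krichever theory for fractional differential operators. arXiv:2108.12010, 2021.

[12] A. Ilchmann, I. Nürnberger and W. Schmale. Time-varying polynomial matrix systems. *Int. J. Control*, 40:329–362, 1984.

[13] J. J. Duistermaat and F. A. Grünbaum. Differential equations in the spectral parameter. *Comm. Math. Phys.*, 103:177–240, 1986.

[14] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[15] H. Komatsu. On the index of ordinary differential operators. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, 18:379–398, 1971.

[16] V. A. Marchenko and I. V. Ostrovskii. A characterization of the spectrum of Hill's operator. *Math. USSR-Sb.*, 26:493–554, 1975.

[17] G. Borg. Eine Umkehrung der Sturm–Liouvilleschen Eigenwertaufgabe. *Acta Math.*, 78:1–96, 1946.
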